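# An Adaptive Linearized Alternating Direction Multiplier Method with Dimension-Free Rates for Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized alternating direction method of multipliers pays for its cheap subproblem with a factor $\|B\|$ in its convergence rate, where $B$ is the constraint matrix. Adaptive rules aim to avoid this factor by measuring curvature along the iterates. We prove that this aim can be achieved for an $m\times n$ Gaussian matrix, for which $\|B\|^2$ grows like $n/m$, and an arbitrary convex regularizer. For a modified linearized step with suitable scale parameters, the regular term coefficient accepted at iteration $k$ is $O(\ln k)$, whatever $n/m$ is. The error after $N$ iterations is $O(\sqrt{\ln N}/N)$, and $O(\ln N/N^2)$ for a smooth loss. No sparsity or restricted eigenvalue assumption is used. For convex signal recovery, a restarted version converges linearly at a dimension-free rate at any fixed relative distance above the phase transition. On the same problems, the classical linearized method needs order $\sqrt{n/m}$ iterations to halve its error.

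**Keywords:** variational inequality, linearized ADMM, self-adaptation, iteration complexity, Gaussian matrices.

## 1 Introduction

We study the separable convex program
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in X,\ y\in Y\}.\tag{1}$$
Here $\theta_1:\mathbb R^{n_1}\to\mathbb R$ and $\theta_2:\mathbb R^n\to\mathbb R$ are convex, $X$ and $Y$ are closed convex sets, $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n}$. For a penalty $\beta>0$, write
$$L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2.\tag{2}$$

The alternating direction method of multipliers (ADMM) [1] minimizes (2) in $x$, then in $y$, and then updates $\lambda$. Linearizing the quadratic term in the $y$-subproblem gives
$$\begin{cases}
x^{k+1}\in\arg\min\{L_\beta(x,y^k,\lambda^k)\mid x\in X\},\\
\tilde\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b),\\
y^{k+1}=\arg\min\{\theta_2(y)+\frac{\beta\delta_k}2\|y-y^k-\frac1{\beta\delta_k}B^T\tilde\lambda^k\|^2\mid y\in Y\},\\
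\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{3}$$

With $\lambda^0=0$ and a well-chosen $\beta$, the ergodic error of ADMM is $O(\|B(y^0-y^*)\|\,\|\lambda^*\|/N)$. For (3) with $\delta_k=\|B^TB\|$ it becomes $O(\|B\|\,\|y^0-y^*\|\,\|\lambda^*\|/N)$; see [2, 3]. He, Ma and Yuan [4] showed that the threshold for a fixed coefficient is $0.75\|B^TB\|$.

Wang [5] instead starts from a Barzilai–Borwein estimate of $\delta_k$ and backtracks until
$$\|B(y^{k+1}-y^k)\|^2<2\varepsilon\delta_k\|y^{k+1}-y^k\|^2,\qquad 0<\varepsilon<\tfrac12.\tag{4}$$
On Gaussian LASSO problems this reduced the iteration count about ninefold. The analysis in [5] concerns convergence and gives no rate. Related adaptive methods appear in [6–9]. We know of no a priori rate for these methods from which $\|B\|$ is absent.

This leaves open whether adaptivity can provably remove the cost of linearization. Worst-case lower bounds contain $\|B\|$ [10], so some assumption is needed. The experiments in [5] suggest taking $B$ with independent $N(0,1/m)$ entries. For $n\gg m$, all $m$ singular values are then close to $\sqrt{n/m}$. Hence neither preconditioning by $BB^T$ nor bounds based on spectral decay [11] remove the factor.

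Existing results for such matrices are of three kinds.

- Gradient methods have dimension-free rates for sparse or decomposable models under restricted eigenvalue conditions [12, 13].
- For recovery over a general convex set, let $m_0$ be the number of measurements at the phase transition [14]. Oymak, Recht and Soltanolkotabi [15], whose work is closest to ours, obtain a dimension-free rate when $m$ exceeds a sufficiently large constant multiple of $m_0$. Nearer to $m_0$, their rate deteriorates with $n/m$. The restarted methods of [16, 17] also depend on $\|B\|$.
- Approximate message passing reaches the phase transition [18]. Its analysis for nonseparable regularizers in [19] is asymptotic, with $n/m$ and the number of iterations fixed.

We keep the $x$-step and the multiplier step of (3), modify the $y$-step, and relax the test (4). For Gaussian $B$ we prove the following.

1. For every convex $\theta_2$ and $Y$ chosen independently of $B$, and suitable scale parameters, the accepted coefficients satisfy $\delta_k\le C\ln(k+2)$ with an absolute constant $C$ (Theorem 3.3). In the rate, $\|B\|\,\|y^0-y^*\|$ is replaced by $\sqrt{\ln N}$ times the larger of the initial errors in $y$ and in $By$. The data $\theta_1,X,A,b$ may depend on $B$.
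2. With $m=(1+\epsilon)m_0$ measurements, $0<\epsilon\le1$, restarting halves the recovery error every $O(\epsilon^{-1}\sqrt{\ln(2/\epsilon)})$ iterations (Theorem 4.1).
3. On the same recovery problems, (3) needs order $\sqrt{n/m}$ iterations if $\delta_k$ stays above a fixed fraction of $\|B^TB\|$ (Theorem 4.2).

Several ingredients are known. The modified step is a form of dual averaging [20, 21]. We change the primal and dual steps in proportion as in [7], and accelerate as in [3]. Gaussian perturbations are a standard way to smooth a function in expectation [22]. The change of variables in Lemma 3.2 is the finite-dimensional case of Ramer's formula [23], and our use of it is akin to the concentration of intrinsic volumes in [14]. The main new ingredient is Theorem 3.2, a curvature bound for an arbitrary convex set that holds uniformly over multipliers for a single draw of the perturbation.

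Section 2 collects the tools. Section 3 presents and analyzes the algorithm. Section 4 treats the LASSO and signal recovery, and Section 5 concludes.

## 2 Preliminaries

Vector norms are Euclidean and matrix norms are spectral. The letter $C$ denotes an absolute constant, which may change between occurrences. We assume that the $x$-subproblem has a solution for every $\beta>0$.

### 2.1 Characterization by variational inequalities

Put $u=(x,y)$ and $\theta(u)=\theta_1(x)+\theta_2(y)$. A point $(x^*,y^*,\lambda^*)\in X\times Y\times\mathbb R^m$ is a saddle point of the Lagrangian of (1) exactly when $Ax^*+By^*=b$ and
$$\begin{aligned}
\Delta_1(x)&:=\theta_1(x)-\theta_1(x^*)-(\lambda^*)^TA(x-x^*)\ge0&&\forall x\in X,\\
\Delta_2(y)&:=\theta_2(y)-\theta_2(y^*)-(\lambda^*)^TB(y-y^*)\ge0&&\forall y\in Y.
\end{aligned}\tag{5}$$
Their sum is the convex function
$$\Delta(u)=\theta(u)-\theta(u^*)-(\lambda^*)^T(Ax+By-b).\tag{6}$$

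### 2.2 Some notation

Given a center $\hat y\in Y$ and a number $\gamma\ge0$, define the closed convex set
$$K=\{p=(y,s)\in Y\times\mathbb R\mid\theta_2(y)\le\theta_2(\hat y)+\gamma s\}.\tag{7}$$
Let $P$ be the projection onto $K$, and let $\phi(z)=\max_{p\in K}\{z^Tp-\frac12\|p\|^2\}$. It is standard that $\phi$ is convex, $\nabla\phi=P$, and
$$\|P(z)-P(z')\|^2\le(z-z')^T(P(z)-P(z')).$$
For $p\in K$ put
$$E(z,p)=\phi(z)-z^Tp+\tfrac12\|p\|^2=\tfrac12\|z-p\|^2-\tfrac12\|z-P(z)\|^2.\tag{8}$$

**Lemma 2.1.** Let $p\in K$.

(a) $E(z,p)\ge\frac12\|p-P(z)\|^2$.

(b) $E(z',p)-E(z,p)+E(z,P(z'))=(z'-z)^T(P(z')-p)$.

(c) $P$ is differentiable almost everywhere. Where its Jacobian $J$ exists, it is symmetric, $0\preceq J\preceq I$, and $J(z-P(z))=0$.

Proof: Part (a) follows from $(z-P(z))^T(p-P(z))\le0$. For (b), substitute $\phi(z')=z'^TP(z')-\frac12\|P(z')\|^2$ into (8). In (c), differentiability is Rademacher's theorem, and $J$ is the Hessian of a convex function with 1-Lipschitz gradient. Finally, $P(z+\tau(z-P(z)))=P(z)$ for $\tau\ge-1$. Differentiating at $\tau=0$ gives the last claim. ∎

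Throughout, $g\sim N(0,I_n/m)$. For a nonempty compact subset $S$ of the unit ball of $\mathbb R^n$, let $\omega(S)=\mathbb E\max_{y\in S}g^Ty$. The next lemma consists of Gordon's inequalities [24, 25] combined with Gaussian concentration.

**Lemma 2.2.** Let $G\in\mathbb R^{d\times n}$ have independent $N(0,1/m)$ entries, and let $\tau>0$. Each of the following holds with probability at least $1-e^{-m\tau^2/2}$:

(a) $\max_{y\in S}\|Gy\|\le\omega(S)+\sqrt{d/m}+\tau$;

(b) $\min_{\|\lambda\|=1}\max_{y\in S}\lambda^TGy\ge\omega(S)-\sqrt{d/m}-\tau$;

(c) if $S$ lies in the unit sphere, $\min_{y\in S}\|Gy\|\ge\sqrt{(d-1)/m}-\omega(S)-\tau$.

## 3 Algorithm and convergence analysis

### 3.1 New algorithm

The method uses a primal scale $\rho>0$, a dual scale $R>0$, and a switch $\nu\in\{0,1\}$. The choice $\nu=0$ is always allowed. The choice $\nu=1$ is allowed in the *smooth case*, where $A=I$, $X=\mathbb R^m$, and $\nabla\theta_1$ is Lipschitz with constant $R/\rho$. In that case (1) is the minimization over $Y$ of
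$$\Phi(y)=\theta_1(b-By)+\theta_2(y).$$

---

**Algorithm 1.** Adaptive linearized ADMM with accumulated steps.

**Step 0.** Choose $\hat y,\gamma,\rho,R,\nu$, and draw $g$ once, independently of $B$. Set
$$z^0=(\hat y+\rho g,0),\quad p^0=(y^0,s^0)=P(z^0),\quad\lambda^0=0,\quad a_0=\delta_0=1,\quad k=0.$$

**Step 1.** With $\beta_k=R/(\rho\sqrt{a_k\delta_k})$ and $t_k=1/(\beta_k\delta_k)$, compute
$$\begin{cases}
x^{k+1}\in\arg\min\{L_{\beta_k}(x,y^k,\lambda^k)\mid x\in X\},\\
\tilde\lambda^k=\lambda^k-\beta_k(Ax^{k+1}+By^k-b),\\
z^{k+1}=z^k+t_k(B^T\tilde\lambda^k,-\gamma),\qquad p^{k+1}=(y^{k+1},s^{k+1})=P(z^{k+1}),\\
\lambda^{k+1}=\lambda^k-\beta_k(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{9}$$

**Step 2.** Test whether
$$\|B(y^{k+1}-y^k)\|^2\le\delta_k\Big(E(z^k,p^{k+1})+\frac{\rho^2}{(k+1)^2}\Big).\tag{10}$$
If the test fails, double $\delta_k$ and repeat Step 1.

**Step 3.** Set $a_{k+1}=a_k+\frac\nu2\sqrt{a_k/\delta_k}$ and $\delta_{k+1}=\max\{1,\delta_k/2\}$. Increase $k$ by one.

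**Step 4.** If $k<N$, return to Step 1. Otherwise output
$$\bar u=(\bar x,\bar y)=\sum_{k<N}t_ku^{k+1}\Big/\sum_{k<N}t_k.$$

---

Below, $\delta_k$ denotes the accepted value and $\bar r=A\bar x+B\bar y-b$.

The projection in (9) does not involve $B$. For $\gamma>0$, Lagrange duality gives $P(\zeta,\tau)=(y_\kappa,\tau+\gamma\kappa)$, where
$$y_\kappa=\arg\min\{\kappa\theta_2(y)+\tfrac12\|y-\zeta\|^2\mid y\in Y\}$$
and $\kappa$ is the least nonnegative number with $\theta_2(y_\kappa)-\theta_2(\hat y)\le\gamma\tau+\gamma^2\kappa$. Thus the $y$-step is the proximal subproblem of (3), with its coefficient determined by one monotone scalar equation. For $\theta_2=0$ and $\gamma=0$ it is the projection onto $Y$.

By Lemma 2.1(a), condition (4) with $\varepsilon=1/4$ implies (10). So does $\delta_k\ge2\|B\|^2$. Hence the algorithm is well defined for every matrix, and $\delta_k\le\max\{1,4\|B\|^2\}$. The first $N$ iterations execute Step 1 at most $2N+\log_2\delta_{N-1}$ times. Each execution needs one product with $B$ and one with $B^T$.

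### 3.2 Global convergence analysis

Translate $y$ by $\hat y$. Divide $x,y,s,b$ by $\rho$, divide $\lambda,\gamma$ by $R$, and divide the objective by $R\rho$. This leaves $A,B,g,a_k,\delta_k$ unchanged. In Lemma 3.1 and in all proofs of this section we may therefore assume
$$\hat y=0,\qquad\theta_2(0)=0,\qquad R=\rho=1.\tag{11}$$
Then $0\in K$, $t_k=\sqrt{a_k/\delta_k}$ and $a_{k+1}=a_k+\nu t_k/2$. Moreover,
$$\frac{t_k}{\beta_k}=a_k,\qquad a_k\beta_k^2=\frac1{\delta_k},\qquad\beta_k\le1,\qquad t_k\le\sqrt{a_k}\le a_k,\qquad\sqrt{a_{k+1}}\le\sqrt{a_k}+\tfrac14.\tag{12}$$

Fix a saddle point and a point $p^*=(y^*,s^*)$ with $\gamma s^*=\theta_2(y^*)-\theta_2(\hat y)$. Such an $s^*$ exists if $\gamma>0$. If $\gamma=0$, we assume $\theta_2(y^*)=\theta_2(\hat y)$, and then $s^*$ is arbitrary.

**Lemma 3.1.** Under (11), the quantity $V_k=E(z^k,p^*)+\frac{a_k}2\|\lambda^k-\lambda^*\|^2$ satisfies
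$$V_{k+1}+t_k\Delta(u^{k+1})\le V_k+(k+1)^{-2}.\tag{13}$$

Proof: By Lemma 2.1(b) and $\theta_2(y^{k+1})\le\gamma s^{k+1}$,
$$E(z^{k+1},p^*)-E(z^k,p^*)+E(z^k,p^{k+1})\le t_k\big[(\tilde\lambda^k)^TB(y^{k+1}-y^*)-\theta_2(y^{k+1})+\theta_2(y^*)\big].$$
Optimality of $x^{k+1}$ gives
$$0\le(\tilde\lambda^k)^TA(x^{k+1}-x^*)-\theta_1(x^{k+1})+\theta_1(x^*)-\tfrac\nu2\|\tilde\lambda^k-\lambda^*\|^2.$$
For $\nu=1$ this is the usual inequality for a convex function with 1-Lipschitz gradient, since $\tilde\lambda^k=\nabla\theta_1(x^{k+1})$ and $\lambda^*=\nabla\theta_1(x^*)$.

Add $t_k$ times the second inequality to the first. Using (6) and the multiplier step, we obtain
$$\begin{aligned}
&E(z^{k+1},p^*)-E(z^k,p^*)+E(z^k,p^{k+1})+t_k\Delta(u^{k+1})\\
&\qquad\le a_k(\tilde\lambda^k-\lambda^*)^T(\lambda^k-\lambda^{k+1})-\tfrac{\nu t_k}2\|\tilde\lambda^k-\lambda^*\|^2.
\end{aligned}\tag{14}$$
Put $d=\tilde\lambda^k-\lambda^{k+1}=\beta_kB(y^{k+1}-y^k)$. Then
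$$2(\tilde\lambda^k-\lambda^*)^T(\lambda^k-\lambda^{k+1})=\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2+\|d\|^2-\|\tilde\lambda^k-\lambda^k\|^2,$$
and $\|\tilde\lambda^k-\lambda^*\|^2\ge\frac12\|\lambda^{k+1}-\lambda^*\|^2-\|d\|^2$. Since $\nu t_k\le a_k$, the right side of (14) is at most
$$\tfrac{a_k}2\|\lambda^k-\lambda^*\|^2-\tfrac{a_{k+1}}2\|\lambda^{k+1}-\lambda^*\|^2+a_k\|d\|^2.$$
By (12) and (10), $a_k\|d\|^2\le E(z^k,p^{k+1})+(k+1)^{-2}$. This proves (13). ∎

**Theorem 3.1.** For any $B$ and $g$, put
$$V=\frac{E(z^0,p^*)}{\rho^2}+\frac{\|\lambda^*\|^2}{2R^2}+2,\qquad H_N=\sum_{k<N}\delta_k^{-1/2}.$$
Then
$$\begin{aligned}
|\theta(\bar u)-\theta(u^*)|+R\|\bar r\|&\le10VR\rho/H_N&&\text{if }\nu=0,\\
\Phi(\bar y)-\Phi(y^*)&\le138VR\rho/H_N^2&&\text{if }\nu=1.
\end{aligned}$$

Proof: Let $S_N=\sum_{k<N}t_k$. Summing (13) and using convexity gives
$$V_k\le V\quad\text{for all }k,\qquad0\le\Delta(\bar u)\le V/S_N.\tag{15}$$
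In particular, $\|\lambda^k-\lambda^*\|\le\sqrt{2V/a_k}$. Summation by parts in $S_N\bar r=\sum_{k<N}a_k(\lambda^k-\lambda^{k+1})$ yields
$$S_N\|\bar r\|\le\sqrt{2V}\Big(1+\sum_{k=1}^{N-1}\frac{a_k-a_{k-1}}{\sqrt{a_k}}+\sqrt{a_{N-1}}\Big)\le3\sqrt{2Va_N}.\tag{16}$$

If $\nu=0$, then $a_N=1$ and $S_N=H_N$. The first claim follows from (6), (15), (16) and $\|\lambda^*\|\le\sqrt{2V}\le V$.

If $\nu=1$, then (12) gives
$$\sqrt{a_{k+1}}-\sqrt{a_k}=\frac{t_k/2}{\sqrt{a_{k+1}}+\sqrt{a_k}}\ge\frac1{5\sqrt{\delta_k}}.$$
Thus $\sqrt{a_N}\ge1+H_N/5$, and
$$S_N=2(a_N-1)\ge\tfrac25\sqrt{a_N}\,H_N\ge\tfrac2{25}H_N^2.$$
Consequently $\Delta(\bar u)\le12.5V/H_N^2$ and $\|\bar r\|^2\le112.5V/H_N^2$. The nonnegative function $\Delta_1$ has a 1-Lipschitz gradient, so $\|\nabla\Delta_1\|^2\le2\Delta_1$. Hence $\Delta_1(\bar x-\bar r)\le2\Delta_1(\bar x)+\|\bar r\|^2$, and
$$\Phi(\bar y)-\Phi(y^*)=\Delta_1(\bar x-\bar r)+\Delta_2(\bar y)\le2\Delta(\bar u)+\|\bar r\|^2.$$
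This gives the second claim. ∎

### 3.3 The accepted coefficients for Gaussian matrices

From now on, $B$ has independent $N(0,1/m)$ entries. The objects $\theta_2,Y,\hat y,\gamma,\rho$ are deterministic, and so is $K$. In the units (11), put
$$K_1=\{y\mid(y,s)\in K\text{ and }\|(y,s)\|\le1\text{ for some }s\},\qquad\omega=\omega(K_1).$$
Let $G$ be the matrix $B$ with the extra row $g^T$. For $\Lambda\in\mathbb R^m$ and $T\in\mathbb R$, define
$$z(\Lambda,T)=(g+B^T\Lambda,-T),\qquad p(\Lambda,T)=P(z(\Lambda,T)),\qquad\Psi(\Lambda,T)=\phi(z(\Lambda,T)).$$
Writing $p(\Lambda,T)=(y,s)$, we have $\nabla\Psi(\Lambda,T)=(By,-s)$.

Every $z^k$ has the form $z(\Lambda,T)$. This is the reason for accumulating the steps: the iterates stay in a family with only $m+1$ parameters. We first bound the curvature of $\Psi$ at one point, and then over this family.

Call $T$ *regular* if $P$ is differentiable at $(\zeta,-T)$ for almost every $\zeta\in\mathbb R^n$. By Fubini's theorem, almost every $T$ is regular.

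**Lemma 3.2.** Fix $c\ge1$ and $\Lambda,\xi\in\mathbb R^m$ with $\xi\ne0$. Let $\varsigma=\sqrt{1+\|\Lambda\|^2}$, and let $T$ be regular with $|T|\le c\varsigma$. Put $\zeta=g+B^T\Lambda$ and $p=(y,s)=P(\zeta,-T)$. Let $J_1$ be the leading $n\times n$ block of the Jacobian $J$ of $P$ at $(\zeta,-T)$. Define
$$\mathcal G=\{\|p\|\le c,\ \zeta^Ty\le c\varsigma\},\qquad Q_c(\Lambda,T,\xi)=\frac{\xi^TBJ_1B^T\xi}{\|\xi\|^2}\,\mathbf 1_{\mathcal G}.$$
Then $\mathbb E\exp(mQ_c/8)\le\exp(3c^2m)$.

Proof: We have $\zeta\sim N(0,\varsigma^2I/m)$. Gaussian regression gives
$$B^T\xi=\alpha\zeta+h,\qquad\alpha=\xi^T\Lambda/\varsigma^2,\qquad|\alpha|\le\|\xi\|/\varsigma,$$
where $h\sim N(0,v^2I)$ is independent of $\zeta$ and $v^2\le\|\xi\|^2/m$. Note that $p$, $J$ and $\mathcal G$ depend only on $\zeta$.

We first treat the direction $\zeta$. By Lemma 2.1(c), the vectors $(\zeta,0)$ and $p+(0,T)$ differ by an element of $\ker J$. So on $\mathcal G$,
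$$\zeta^TJ_1\zeta\le(\|p\|+|T|)^2\le4c^2\varsigma^2,$$
and therefore
$$Q_c\le8c^2+2h^TJ_1h/\|\xi\|^2.\tag{17}$$

Next, $(1-x/2)(1+x)\ge1$ for $x\in[0,1]$. Hence
$$\mathbb E\Big[\exp\Big(\frac{m\,h^TJ_1h}{4\|\xi\|^2}\Big)\,\Big|\,\zeta\Big]\le\det(I-J_1/2)^{-1/2}\le\det(I+J_1).\tag{18}$$

The map $\zeta\mapsto y$ is monotone and Lipschitz. Thus $\zeta\mapsto\zeta+y$ is injective and Lipschitz, with Jacobian $I+J_1$. Changing variables in the integral of the density of $\zeta$ gives
$$\mathbb E\Big[\det(I+J_1)\exp\Big(-\frac{m(2\zeta^Ty+\|y\|^2)}{2\varsigma^2}\Big)\Big]\le1.$$
On $\mathcal G$ the exponential is at least $e^{-3c^2m/2}$, because $\varsigma\ge1$. It follows that $\mathbb E[\det(I+J_1)\mathbf 1_{\mathcal G}]\le e^{3c^2m/2}$. Together with (17) and (18), this gives
$$\mathbb E\exp(mQ_c/8)\le1+e^{5c^2m/2}\le e^{3c^2m}.\qquad∎$$

**Theorem 3.2.** For every $c\ge1$ there is a number $M$, depending only on $c$, with the following property. If $\omega\le c$, then with probability at least $1-e^{-3m}$ both statements below hold.

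(a) $\|Gy\|\le(\omega+5)(1+\|p\|)$ for all $p=(y,s)\in K$.

(b) Let $\ell\ge2$ be any integer, and let $(\Lambda,T)$ be any pair with
$$\|\Lambda\|\le\ell,\qquad|T|\le c(1+\|\Lambda\|),\qquad\|p(\Lambda,T)\|\le c.\tag{19}$$
Write $z=z(\Lambda,T)$ and $P(z)=(y,s)$. Then, for all $p'=(y',s')\in K$,
$$\|B(y'-y)\|^2\le M\ln\ell\,\big(E(z,p')+\ell^{-2}\big).\tag{20}$$

Proof: Apply Lemma 2.2(a) to $K_1$ with $d=m+1$ and $\tau=3$. Since $y/(1+\|p\|)\in K_1$ for $p\in K$, statement (a) fails with probability at most $e^{-9m/2}\le\frac12e^{-3m}$. In the rest of the proof, $c_0,c_1,\dots$ depend only on $c$.

*Step 1: bounds near a point satisfying (19).* Assume (a) and (19). Let $d=(d_y,d_s)=p(\Lambda+\xi,T+\tau)-p(\Lambda,T)$. Then
$$\|d\|^2\le\xi^TBd_y-\tau d_s\le c_0(\|\xi\|+|\tau|)(1+\|d\|).$$
So either $\|d\|\le1$ or $\|d\|\le2c_0(\|\xi\|+|\tau|)$. Using (a) again, the point $p^+=(y^+,s^+)=p(\Lambda+\xi,T+\tau)$ satisfies
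$$\|p^+\|+\|Gy^+\|\le c_1(1+\|\xi\|+|\tau|).\tag{21}$$

Put $c_2=\max\{4c_1,5c\}$, and consider the neighborhood
$$\mathcal U=\{(\Lambda+\xi,T+\tau)\mid\|\xi\|\le2,\ |\tau|\le1\}.$$
By (21), $\Psi$ is $c_2$-Lipschitz in each argument on $\mathcal U$. The two inequalities defining $\mathcal G$, with $c_2$ in place of $c$, also hold throughout $\mathcal U$, since $\zeta^Ty\le\varsigma\|Gy\|$.

*Step 2: deterministic nets.* For each $\ell\ge2$, fix $\ell^{-2}$-nets of three sets: the ball of radius $\ell$ in $\mathbb R^m$, the interval $[-2c\ell,2c\ell]$, and the unit ball of $\mathbb R^m$. They can be chosen with at most $(3\ell^3)^m$, $5c\ell^3$ and $(3\ell^2)^m$ points. We take the second net to consist of regular values.

Retain the triples $(\Lambda',T',\xi')$ with $\xi'\ne0$ and $|T'|\le c(3+\|\Lambda'\|)$. There are at most $\ell^{c_3m}$ of them. For each, put
$$\bar Q=\int_{-1}^1(1-|\tau|)\,Q_{c_2}(\Lambda'+\tau\xi',T',\xi')\,d\tau.$$
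Lemma 3.2 applies for every $\tau\in[-1,1]$, because $|T'|\le5c\sqrt{1+\|\Lambda'+\tau\xi'\|^2}$. The weight $1-|\tau|$ has integral one, so the inequalities of Jensen and Markov give
$$\mathbb P(\bar Q>c_4\ln\ell)\le e^{3c_2^2m}\,\ell^{-c_4m/8}.$$
Choose $c_4$ so large that these bounds sum to at most $\frac12e^{-3m}$ over all triples and all $\ell\ge2$. Such a choice is independent of $m$.

By Fubini's theorem, almost surely $P$ is also differentiable at $z(\Lambda'+\tau\xi',T')$ for almost every $\tau$, for all these countably many triples. We now work on the event where this holds, (a) holds, and every $\bar Q$ is at most its threshold $c_4\ln\ell$.

*Step 3: a quadratic upper bound.* Let $(\Lambda,T)$ satisfy (19), and define
$$D(\xi)=\Psi(\Lambda+\xi,T)-\Psi(\Lambda,T)-\xi^TBy\ge0.$$
We claim that, for some $c_5\ge1$,
$$D(\xi)\le c_5\big(\|\xi\|^2\ln\ell+\ell^{-2}\big)\qquad\forall\xi\in\mathbb R^m.\tag{22}$$

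For $\|\xi\|\ge1$, convexity gives $D(\xi)\le\xi^TB(y^+-y)$, where $y^+$ is as in (21) with $\tau=0$. Then (21) proves the claim.

For $\|\xi\|\le1$, choose net points $\Lambda',T',\xi'$ within $\ell^{-2}$ of $\Lambda,T,\xi$. They satisfy $|T'|\le c(3+\|\Lambda'\|)$, and the segment $\{(\Lambda'+\tau\xi',T')\mid|\tau|\le1\}$ lies in $\mathcal U$. The Lipschitz bound gives
$$\begin{aligned}
D(\xi)&\le D(\xi)+D(-\xi)\\
&\le\Psi(\Lambda'+\xi',T')+\Psi(\Lambda'-\xi',T')-2\Psi(\Lambda',T')+10c_2\ell^{-2}.
\end{aligned}$$
The second difference vanishes if $\xi'=0$. Otherwise the indicator in $Q_{c_2}$ equals one along the whole segment. Taylor's formula with integral remainder then shows that the second difference equals $\|\xi'\|^2\bar Q$. Since $\|\xi'\|^2\le2\|\xi\|^2+2\ell^{-4}$, we obtain (22).

*Step 4: conclusion.* Evaluate the maximum defining $\Psi(\Lambda+\xi,T)$ at $p'$. This gives
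$$\xi^TB(y'-y)\le E(z,p')+D(\xi).$$
Insert (22) and take $\xi=B(y'-y)/(2c_5\ln\ell)$. The result is (20) with $M=4c_5^2$. ∎

We can now prove the main result. It needs no width assumption when $\lambda^*\ne0$, because a nonzero multiplier itself forces $\omega$ to be small.

**Theorem 3.3.** Fix $\theta_2,Y,\hat y,\gamma,\rho$. There is a set $\mathcal E$ of pairs $(B,g)$, of probability at least $1-e^{-3m}$, on which the following holds simultaneously for all $\theta_1,X,A,b,R$.

Suppose that (1) has a saddle point with
$$\|\lambda^*\|\le R,\qquad\|y^*-\hat y\|\le\rho,\qquad\|B(y^*-\hat y)\|\le\rho,\qquad\tfrac12\gamma\rho\le\theta_2(y^*)-\theta_2(\hat y)\le\gamma\rho.\tag{23}$$
Suppose also that $\lambda^*\ne0$ or $\omega\le6$. Then Algorithm 1 satisfies
$$\delta_k\le C\ln(k+2)\qquad\text{for all }k\ge0.\tag{24}$$
Moreover, for every $N\ge1$,
$$|\theta(\bar u)-\theta(u^*)|+R\|\bar r\|\le CR\rho\,\frac{\sqrt{\ln(N+1)}}N\qquad\text{if }\nu=0,\tag{25}$$
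$$\Phi(\bar y)-\Phi(y^*)\le CR\rho\,\frac{\ln(N+1)}{N^2}\qquad\text{if }\nu=1.\tag{26}$$

Proof: Use the units (11). The normalized set $K$ does not depend on $R$. By (23), we may take $s^*\in[\frac12,1]$.

*Case $\omega>6$.* Let $\mathcal E$ be the event
$$\min_{\|\lambda\|=1}\max_{y\in K_1}\lambda^TBy>2.$$
It has the required probability by Lemma 2.2(b) with $\tau=3$. Setting $y=0$ in (5) gives
$$\gamma s^*\le(\lambda^*)^TBy^*\le\|\lambda^*\|.\tag{27}$$
For $y\in K_1$ we have $\theta_2(y)\le\gamma$. So (5) and (27) imply
$$(\lambda^*)^TBy\le(\lambda^*)^TBy^*+\gamma(1-s^*)\le2\|\lambda^*\|.$$
On $\mathcal E$ this forces $\lambda^*=0$. Thus the hypotheses cannot hold in this case.

*Case $\omega\le6$.* We first derive bounds using only statement (a) of Theorem 3.2, which gives $\|Gy\|\le11(1+\|p\|)$ on $K$. Since $\|p^*\|\le\sqrt2$,
$$E(z^0,p^*)=\max_{p\in K}\{g^Ty-\tfrac12\|p\|^2\}-g^Ty^*+\tfrac12\|p^*\|^2\le C.$$
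Hence $V\le C$. By (15) and Lemma 2.1(a), both $\|p^k\|$ and $\|\lambda^k\|$ are at most $C$ for all $k$. The same then holds for $\|By^k\|$, and for the norm of
$$\tilde\lambda^k=\lambda^{k+1}+\beta_kB(y^{k+1}-y^k).$$

We have $z^k=z(\Lambda^k,T_k)$, where
$$\Lambda^k=\sum_{j<k}t_j\tilde\lambda^j,\qquad T_k=\gamma\sum_{j<k}t_j\ge0.$$
By (12), $t_j\le j+1$, so $\|\Lambda^k\|\le C(k+1)^2$. Also $\phi\ge0$, because $0\in K$. Therefore
$$V\ge E(z^k,p^*)\ge-(z^k)^Tp^*=T_ks^*-g^Ty^*-(\Lambda^k)^TBy^*.$$
As $s^*\ge\frac12$, it follows that $T_k\le C(1+\|\Lambda^k\|)$.

Consequently there is an absolute integer $c\ge6$ such that, whenever (a) holds, every pair $(\Lambda^k,T_k)$ satisfies (19) with $\ell_k=c(k+1)^2$. Let $\mathcal E$ be the event of Theorem 3.2 for this $c$.

On $\mathcal E$, inequality (20) applies at $z^k$ to every $p'\in K$, and hence to every trial point of iteration $k$. So the test (10) passes whenever the trial coefficient is at least $M\ln\ell_k$. Induction on $k$ gives $\delta_k\le\max\{1,2M\ln\ell_k\}$, which is (24). Finally, $H_N\ge N/\sqrt{C\ln(N+1)}$, and Theorem 3.1 gives (25) and (26). ∎

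**Remark 3.1.** If $\gamma>0$, then $\lambda^*\ne0$ follows from (27). In (23), $R$ and $\rho$ need only be upper bounds, whereas $\gamma$ must be correct within a factor of two. The difference $\theta_2(y^*)-\theta_2(\hat y)$ is at most $R\rho$ by (5), and it is nonnegative when $\hat y$ minimizes $\theta_2$ on $Y$.

If this difference is at least $2^{-q}R\rho$, one of the values $\gamma=R,R/2,\dots,2^{1-q}R$ qualifies. One can run all $q$ values and keep the output with the least $\theta(\bar u)+2R\|\bar r\|$, or the least $\Phi(\bar y)$ when $\nu=1$. This preserves (25) and (26) up to a constant. By a union bound, $(\gamma,\rho)$ may also be chosen after seeing $B$ from any fixed list of at most $e^m$ pairs, with failure probability at most $e^{-2m}$.

## 4 Applications to the LASSO and signal recovery

### 4.1 Regularized least squares

Consider
$$\min_y\ \Phi(y)=\tfrac12\|By-b\|^2+\theta_2(y),\tag{28}$$
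where $\theta_2\ge\theta_2(0)=0$ is any convex regularizer. This is (1) with $\theta_1(x)=\frac12\|x\|^2$ and $A=I$. The $x$-step is
$$x^{k+1}=\frac{\lambda^k+\beta_k(b-By^k)}{1+\beta_k}.$$
For the LASSO, $\theta_2=\sigma\|\cdot\|_1$, the $y$-step is soft thresholding at a level found by sorting.

Here $\lambda^*=b-By^*$ and $(\lambda^*)^TBy^*\ge0$. Thus $\|\lambda^*\|$ and $\|By^*\|$ are both at most $\|b\|$. Take $\hat y=0$, $R=\rho$, $\gamma>0$ and $\nu=1$. On the event of Theorem 3.3, whenever $\rho\ge\max\{\|b\|,\|y^*\|\}$ and $\frac12\gamma\rho\le\theta_2(y^*)\le\gamma\rho$, we obtain
$$\Phi(\bar y)-\Phi(y^*)\le C\rho^2\,\frac{\ln(N+1)}{N^2}.$$
The solution need not be sparse. For comparison, the bound for FISTA [26] is $2\|B\|^2\|y^*\|^2/(N+1)^2$, and $\|B\|^2$ grows like $n/m$.

### 4.2 Linear convergence down to the phase transition

Fix a closed convex set $Y$ and a signal $y^\natural\in Y$. We observe $b=By^\natural+\eta$, where the noise $\eta$ may depend on $B$. Let $\mathcal C$ be the closed cone generated by $Y-y^\natural$. Its statistical dimension is
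$$m_0=\mathbb E\|P_{\mathcal C}(h)\|^2,\qquad h\sim N(0,I_n).$$
Unique recovery from noiseless data has its phase transition at $m=m_0$ [14]. As in [15], a typical choice of $Y$ is a norm ball whose boundary contains $y^\natural$.

Choose $\mu\in(0,1)$ and $\hat y_0\in Y$ with $\|\hat y_0-y^\natural\|\le\rho_0$. Put $\rho_j=2^{-j}\rho_0$. In stage $j$, apply Algorithm 1 to (1) with
$$\theta_1=\theta_2=0,\qquad A=I,\qquad X=\{x\mid\|x\|\le\mu\rho_j/8\}.$$
Use $\hat y=\hat y_j$, $\rho=\rho_j$, $R=1$, $\gamma=\nu=0$, and a fresh independent perturbation $g_j$. Let $\hat y_{j+1}$ be the output $\bar y$.

**Theorem 4.1.** There is an absolute constant $C_0$ with the following property. Assume $\sqrt{m-1}-\sqrt{m_0}\ge2\mu\sqrt m$, and run $q$ stages of
$$N=\big\lceil C_0\mu^{-1}\sqrt{\ln(2/\mu)}\,\big\rceil$$
iterations each. With probability at least $1-e^{-\mu^2m/2}-qe^{-m}$,
$$\|\hat y_j-y^\natural\|\le2^{-j}\rho_0$$
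for every $j\le q$ such that $2^{-j}\rho_0\ge4\|\eta\|/\mu$.

Proof: Every nonempty compact subset $S$ of $\mathcal C$ in the unit ball has $\omega(S)\le\sqrt{m_0/m}$. By Lemma 2.2(c), outside an event of probability $e^{-\mu^2m/2}$,
$$\|Bh\|\ge\mu\|h\|\qquad\forall h\in\mathcal C.\tag{29}$$

The center $\hat y_j$ depends on $B$, so Theorem 3.3 does not apply to it directly. However, $K=Y\times\mathbb R$ does not depend on the center. Stage $j$ therefore coincides with a run having the deterministic center $y^\natural$ and the perturbation $g_j+(\hat y_j-y^\natural)/\rho_j$.

Let $\mathcal E_j$ be the set from Theorem 3.3 for center $y^\natural$ and scale $\rho_j$. For these data, $\omega\le1$. Put $h_j=(\hat y_j-y^\natural)/\rho_j$ if this vector has norm at most one, and $h_j=0$ otherwise. The pair $(B,h_j)$ is independent of $g_j$. Shifting the Gaussian density and applying the Cauchy–Schwarz inequality gives
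$$\begin{aligned}
\mathbb P\big((B,g_j+h_j)\notin\mathcal E_j\big)
&=\mathbb E\Big[\mathbf 1_{\{(B,g_j)\notin\mathcal E_j\}}\,e^{mh_j^Tg_j-m\|h_j\|^2/2}\Big]\\
&\le\big(e^{-3m}\,\mathbb E\,e^{m\|h_j\|^2}\big)^{1/2}\le e^{-m}.
\end{aligned}$$

Assume now that (29) holds and that $(B,g_j+h_j)\in\mathcal E_j$ for all $j<q$. Suppose $\|\hat y_j-y^\natural\|\le\rho_j$ and $\rho_{j+1}\ge4\|\eta\|/\mu$. Then $\|\eta\|\le\mu\rho_j/8$. So $(\eta,y^\natural,0)$ is a saddle point in stage $j$, and it satisfies (23) with center $y^\natural$.

For $C_0$ large enough, (25) gives $\|\bar r\|\le\mu\rho_j/4$. Hence
$$\mu\|\hat y_{j+1}-y^\natural\|\le\|B(\hat y_{j+1}-y^\natural)\|=\|\bar r-\bar x+\eta\|\le\mu\rho_j/2.$$
The theorem follows by induction. ∎

For $m=(1+\epsilon)m_0$ with $0<\epsilon\le1$ and $\epsilon^2m_0$ large, one may take $\mu$ proportional to $\epsilon$. This is the rate stated in the introduction.

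### 4.3 Comparison with the classical coefficient

The factor $\sqrt{n/m}$ in the classical bound reflects the actual behavior of (3).

**Theorem 4.2.** In the setting of Section 4.2, let $\eta=0$ and $m\ge m_0$. Apply (3) with $\theta_1=\theta_2=0$, $X=\{0\}$, $\lambda^0=0$ and $y^0\in Y\setminus\{y^\natural\}$. With probability at least $1-e^{-4m}$, the following holds for every $\beta>0$ and every sequence $\delta_k\ge\underline\delta>0$, adaptive or not. If $k<\sqrt{\underline\delta}/30$, then every convex combination $y$ of $y^0,\dots,y^k$ satisfies
$$\|y-y^\natural\|>\tfrac12\|y^0-y^\natural\|.$$

Proof: By Lemma 2.2(a) with $\tau=3$, we may assume $\|Bh\|\le5\|h\|$ on $\mathcal C$. Put $d=\|y^0-y^\natural\|$ and $D=\max_{j\le k}\|y^j-y^0\|$. Then $\|By^j-b\|\le5(d+D)$ for $j\le k$. For $j<k$, the multiplier recursion and the triangle inequality give
$$\|\tilde\lambda^j\|\le5\beta(j+1)(d+D),\qquad\|B(y^{j+1}-y^0)\|\le10(d+D).$$
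The optimality condition for $y^{j+1}$, tested at $y^0$, gives
$$\|y^{j+1}-y^0\|^2-\|y^j-y^0\|^2\le\frac2{\beta\delta_j}(\tilde\lambda^j)^TB(y^{j+1}-y^0)\le\frac{100(j+1)(d+D)^2}{\underline\delta}.$$
Summing yields $D\le10k(d+D)/\sqrt{\underline\delta}<(d+D)/3$. Thus $D<d/2$, which proves the claim. ∎

With probability at least $1-e^{-mn/16}$, we have $\|B\|^2\ge\|B\|_F^2/m\ge n/(2m)$. So the method of [4] needs at least order $\sqrt{n/m}$ iterations on each of these problems. The same holds for the method of [5] with the floor $\delta_{\min}=0.05\|B^TB\|$ used in its experiments. For $m\ge2m_0$ with $m$ large, Theorem 4.1 halves the error in a bounded number of iterations.

## 5 Conclusion

For Gaussian constraints, a local curvature test can replace $\|B^TB\|$ by a logarithm of the iteration count, for an arbitrary convex regularizer. This gives dimension-free rates for (1), and dimension-free linear recovery above the phase transition. The separation from the classical linearized method is unbounded as $n/m$ grows.

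These results concern the modified step (9), which requires a scalar equation to be solved in the penalized case. We do not claim them for the unmodified algorithm of [5]. The constants have not been optimized, and no numerical experiments are reported. Whether the logarithm is necessary, and whether Theorem 3.2 extends beyond Gaussian matrices, remain open.
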